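\documentclass[a4paper,11pt]{amsart}

\usepackage{microtype}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Exact solutions of Kelvin's problem for anisotropic perimeters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve Kelvin's problem, in every dimension $d\ge3$, for two families of anisotropic perimeters whose Wulff shapes need not tile space. The first contains smooth uniformly elliptic norms, and the second contains an open set of anisotropies in the Lipschitz topology. In both cases a lattice tiling is the only optimal periodic partition into equal volumes, with no restriction on the period or on the cells. In three dimensions this applies to the tiling by truncated octahedra.
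\end{abstract}

\maketitle

\section{Introduction}

A norm $\varphi$ on $\R^d$ assigns a cost to each orientation of an interface. The resulting anisotropic perimeter of a set $E$ with outer unit normal $\nu$ is
\[ \Per_\varphi(E)=\int_{\partial^*E}\varphi(\nu)\,d\Ha .\]
At given volume it is least for a dilate of the Wulff shape, the convex body with support function $\varphi$.

Kelvin's problem asks for the partition of space into cells of unit volume which has the least perimeter per cell. For the Euclidean norm, Hales \cite{hales} solved it in the plane. In $\R^3$, Kelvin \cite{kelvin} proposed a slightly curved version of the tiling by truncated octahedra, Weaire and Phelan \cite{wp} found a cheaper partition, and the optimum is unknown. The truncated octahedron was recently shown to be the best cell in the finite-dimensional class of parallelohedra \cite{hs,cn3}.

Anisotropic partitions were explored numerically by Bogosel \cite{bogosel}, whose paper is the starting point of this one. In those planar computations the interfaces straighten along the directions that $\varphi$ favours, even when $\varphi$ is not convex. Exact planar results are available for lattice tilings \cite{cn1}, for convex cells and certain norms \cite{lw}, and for two cells per period and the $\ell^1$ norm \cite{nnp}. In higher dimensions a best lattice tiling is known to exist \cite{cn2}. To our knowledge, for $d\ge3$ the optimal partition has been identified only when the Wulff shape itself tiles space. In that case each cell is separately optimal and there is nothing more to prove.

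Our first result, Theorem \ref{smooth}, solves Kelvin's problem for a family of anisotropies which includes smooth, uniformly elliptic norms. For example, let $p$ be a large even integer, and let $\varphi$ be the real-analytic norm on $\R^3$ with Wulff shape
\begin{equation}\label{poly}
 a\,(x_1^p+x_2^p+x_3^p)+a'\sum_{\pm,\pm}\Big(\tfrac23(x_1\pm x_2\pm x_3)\Big)^p\le1 .
\end{equation}
Here $a,a'$ are fixed by requiring equality at $(1,0,0)$ and $(\frac12,\frac12,\frac12)$. Then \emph{no partition of $\R^3$ into equal volumes has less $\varphi$-perimeter per cell than the tiling by Archimedean truncated octahedra, and no other periodic partition has as little.} More generally, in every dimension the Voronoi tiling of almost every lattice solves Kelvin's problem for some smooth elliptic norm. Definition \ref{optimal} and Corollary \ref{domains} give the precise meaning of these statements.

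Our second result, Theorem \ref{cusp}, shows that a lattice tiling is optimal for an open set of anisotropies. In $\R^3$ it covers every
\[ \varphi(\nu)=\sum_{k<l}\big(|\nu_k+\nu_l|+|\nu_k-\nu_l|\big)+\psi(\nu), \]
where $\psi$ is even and $1$-homogeneous with a small Lipschitz constant. Convexity is not needed. The optimal cell is a truncated octahedron with exactly flat faces. It is the Archimedean one if $\psi$ has cubic symmetry, for instance if $\psi(\nu)=t|\nu|$.

Both theorems are perturbative in $\varphi$: the anisotropy must be close to one whose Wulff shape is a primitive parallelohedron, and we do not compute how close. They say nothing about the Euclidean norm. The competing partitions, on the other hand, are not assumed to be close to anything. A single cell can have less perimeter than the optimal tile, and the task is to show that its neighbours pay for the gain.

We use Gromov's transport proof of the Wulff inequality, in the quantitative form of Figalli, Maggi and Pratelli \cite{fmp}. We pair the transport maps of adjacent cells, as in the paired calibrations of Lawlor and Morgan \cite{lm}. The main point is that half the difference of two adjacent maps stays near the centre of a facet of the tile, with a mean square error controlled by the energy. This allows the edges and vertices of the Wulff shape to be rounded off. Defects are counted as in the crystallization proofs of Theil and Flatley \cite{theil,ft}. The second theorem also uses a flatness argument of Figalli and Zhang \cite{fz}.

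\section{Preliminaries}

Throughout, $d\ge3$. An \emph{anisotropy} is a continuous, even, positively $1$-homogeneous function on $\R^d$ which is positive away from the origin. We refer to \cite{afp,maggi} for sets of finite perimeter, and we omit $d\Ha$ from surface integrals.

\begin{deff}
Let $\Gamma$ be either $\{0\}$ or a lattice of full rank. An $n$-cluster $\E$ with periods $\Gamma$ is given by sets $E_1,\dots,E_n\subset\R^d$ of volume one and finite perimeter, such that the cells $E_i+\gamma$, $\gamma\in\Gamma$, are pairwise disjoint up to null sets. Let $E_0$ be the complement of the union of the cells, and set
\[ \F_\varphi(\E)=\sum_{i=1}^n\Per_\varphi(E_i)+\Per_\varphi(E_0;\R^d/\Gamma),\qquad b(\E)=\Per(E_0;\R^d/\Gamma).\]
If $|E_0|=0$, we call $\E$ a periodic partition.
\end{deff}

By \cite[Theorem 4.17]{afp}, almost every point of the reduced boundary of a cell lies on the reduced boundary of exactly one other cell, or of $E_0$, and the two normals are opposite. Thus $\F_\varphi$ counts each interface twice. We write $\alpha_Q(E)=\min_x|E\Delta(x+Q)|$.

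\begin{deff}\label{optimal}
Let $Q$ be a polytope of volume one which tiles $\R^d$ by lattice translations. We say that $Q$ is optimal for $\varphi$ if there is $c>0$ such that, for all $n$, all $\Gamma$ and all $n$-clusters with periods $\Gamma$,
\begin{equation}\label{main}
 \F_\varphi(\E)\ge n\Per_\varphi(Q)+c\Big(b(\E)+\sum_{i=1}^n\alpha_Q(E_i)^2\Big).
\end{equation}
\end{deff}

Let $\Lambda$ be a lattice of covolume one and let $P$ be its Voronoi cell. We denote by $h$ the support function of $P$, by $N$ its gauge, and by $\pi$ the nearest point projection onto $P$. Note that $\Per_h(P)=d$. We always assume that $\Lambda$ is \emph{primitive}, which means that its Delaunay subdivision is a triangulation. Almost every lattice is primitive. So is the body-centred cubic lattice, whose Voronoi cell is the Archimedean truncated octahedron.

Let $V$ be the set of $v\in\Lambda\setminus\{0\}$ for which $F_v=P\cap(v+P)$ is not empty. The following facts go back to Voronoi \cite{voronoi}.
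\begin{itemize}
\item[(P1)] The sets $F_v$, $v\in V$, are the facets of $P$. The facet $F_v$ is symmetric about $v/2$ and has outer normal $\nu_v=v/|v|$. We write $|F_v|$ for its area.
\item[(P2)] The vectors $v$ for which $F_v$ contains a given point are linearly independent, and the difference of any two of them belongs to $V$.
\item[(P3)] No element of $V$ lies in $2\Lambda$, and two elements which are congruent modulo $2\Lambda$ are equal or opposite. Hence a two-dimensional subspace contains at most six elements of $V$.
\item[(P4)] If the linear map $A$ is close to the identity, then $A\Lambda$ is primitive and its facet vectors are $AV$.
\end{itemize}

By (P1) there is $r_0>0$ such that $P$ contains the half-balls $\{v/2+y: |y|\le2r_0,\ y\cdot v\le0\}$. Suppose that $Y\in P$, $|Y-v/2|\le r_0$ and $|\nu|=1$, $\nu\neq\nu_v$. Then $Y+r_0(\nu-\nu_v)/|\nu-\nu_v|\in P$, and therefore
\begin{equation}\label{halfball}
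 h(\nu)\ge Y\cdot\nu+\tfrac12r_0|\nu-\nu_v| .
\end{equation}
This also holds for $\nu=\nu_v$. By (P2) there are fields $z_v\in C_c^\infty(\R^d;\R^d)$ such that, for all $u,v\in V$,
\begin{equation}\label{zv}
 z_v\cdot\nu_u=\delta_{uv}\quad\text{in a neighbourhood of }F_u .
\end{equation}
Indeed, a constant vector does this near each point of $P$, and we glue with a partition of unity.

The letter $K$ denotes positive constants which depend only on $\Lambda$. The letters $C,c$ denote positive constants which may also depend on the parameters $r,\tau,\rho$ introduced below. They never depend on the cluster, on $\varphi$, or on the parameters $\eps,\omega$. All constants and smallness thresholds can be taken uniform over the lattices near a given primitive one. In the two compactness arguments of this section, this is seen by letting the lattice vary along the sequence.

\begin{lem}\label{rigid}
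{\rm(i)} Suppose that a family of translates of $P$ with disjoint interiors contains $P$ and covers a neighbourhood of $P$. Then the other members which meet $P$ are exactly the tiles $v+P$, $v\in V$.

{\rm(ii)} For each small $\tau>0$ there is $\theta>0$ with the following property. Let $(a_j)$ be a family of points with $a_0=0$, such that
\[ |(a_j+P)\cap(a_k+P)|\le\theta\quad(j\ne k),\qquad \Big|2P\setminus\bigcup_j(a_j+P)\Big|\le\theta .\]
Then for each $v\in V$ exactly one $a_j$ satisfies $|a_j-v|\le\tau$. Every $a_j$ with $j\neq0$ and $\dist(a_j+P,P)\le\theta$ is one of these points.
\end{lem}

\begin{proof}
(i) Let $G=F_v\cap F_w$ be a face of codimension two. By (P2) and (P3), the elements of $V$ orthogonal to $G$ are $\pm v,\pm w,\pm(v-w)$. The three hyperplanes orthogonal to them cut $\R^d$ into six sectors.

For almost every $x\in G$, each face of a tile which contains $x$ is parallel to $G$. The tangent cone at $x$ of a tile containing $x$ is then of one of two kinds. It is a half-space, made of three sectors, or it is a wedge $\{y\cdot u\le0,\ y\cdot u'\le0\}$ with $u,u',u-u'\in V$, made of two sectors. These cones tile $\R^d$, and the cone of $P$ is a wedge. A half-space would leave a single sector, which cannot be filled. Hence almost no point of $G$ lies in the relative interior of a facet of a tile.

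Now fix $v\in V$. Some tile $a+P$ has a facet $a+F_{-v}=F_v+a-v$ whose relative interior meets $F_v$. If $a\ne v$, this relative interior is not contained in $F_v$. It therefore contains a relatively open part of some face $G$ as above, a contradiction. So all the tiles $v+P$ belong to the family. Together with $P$ they cover a neighbourhood of $P$, so no other member meets $P$.

(ii) Take counterexamples with $\theta\to0$. Their points are uniformly separated, so a subsequence converges locally to a family as in (i). This gives a contradiction.
\end{proof}

By (i), every tiling by translates of $P$ is a translate of the lattice tiling. Consequently, if a linear image $Q$ of $P$ is optimal for $\varphi$, its lattice tiling is, up to translation, the only periodic partition with $\F_\varphi(\E)=n\Per_\varphi(Q)$.

For $|E|=1$ we put $\delta(E)=\Per_h(E)-d$.

\begin{thm}[Figalli, Maggi, Pratelli \cite{fmp}]\label{wulff}
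If $|E|=1$, then $\alpha_P(E)^2\le K\delta(E)$, with $K$ depending only on $d$.
\end{thm}

We use smooth approximations of optimal transport maps. Let $m(t)=\min\{t,t^2\}$.

\begin{lem}\label{maps}
For each $\rho>0$ there is $\delta_0\in(0,1)$ with the following property. Let $E$ have volume one and finite perimeter, and let $\omega>0$. There is a smooth Lipschitz map $T:\R^d\to P$ such that
\begin{equation}\label{gromov}
 \int_E(\di T-d)\ge\frac1K\int_Em(|DT-I|)-\omega .
\end{equation}
If $\delta(E)\le\delta_0$, we can also arrange that, for some point $a$,
\begin{equation}\label{close}
 |E\Delta(a+P)|\le\rho^{d+1},\qquad |T(x)-\pi(x-a)|\le\rho\quad\text{on }a+2P .
\end{equation}
\end{lem}

\begin{proof}
By the theorems of Brenier and McCann \cite{brenier,mc1,mc2}, there is a convex function $u$ whose gradient carries Lebesgue measure on $E$ to Lebesgue measure on $P$. This gradient is unique almost everywhere in $E$, and the absolutely continuous part of $D^2u$ has determinant one almost everywhere in $E$. We may take $u$ finite on $\R^d$, with subdifferential contained in $P$. Let $T$ be a mollification of $\nabla u$.

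If $A$ is positive semidefinite, with eigenvalues $\lambda_k$ and $\det A\ge1$, then
\[ \tr A-d\ge\sum_k(\lambda_k-1-\log\lambda_k)\ge m(|A-I|)/K .\]
For an arbitrary positive semidefinite $A$, put $s=(1-(\det A)^{1/d})_+$. Minkowski's inequality gives $\det(A+sI)\ge1$, so $\tr A-d\ge m(|A-I|)/K-Ks$. For $A=DT$, the function $s\le1$ tends to zero almost everywhere in $E$ with the radius of mollification. This proves \eqref{gromov}.

Now let $\delta(E_k)\to0$. After translations, $|E_k\Delta P|\to0$ by Theorem \ref{wulff}. Along a subsequence the potentials $u_k-u_k(0)$ converge locally uniformly to a convex function $u$ with $\partial u\subset P$. Its gradient preserves Lebesgue measure on $P$, so $\nabla u(y)=y$ in $P$ by uniqueness. If $\xi\in\partial u(x)$, monotonicity gives $(\xi-y)\cdot(x-y)\ge0$ for all $y\in P$. Letting $y\to\xi$ along segments, we find $\xi=\pi(x)$. Thus $u$ is $C^1$, and $\partial u_k\to\pi$ locally uniformly. This proves \eqref{close} when $\delta_0$ and the radius of mollification are small.
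\end{proof}

\section{Main Results}

Fix $r>0$. We consider anisotropies which satisfy
\begin{equation}\tag{H0}
 |\varphi(\nu)-h(\nu)|\le\eps
\end{equation}
and one of the following two conditions, for all unit vectors $\nu$ and all $v\in V$:
\begin{gather}
 \varphi(\nu_v)=\tfrac12|v|,\qquad \varphi(\nu)\ge\tfrac12v\cdot\nu+\min\big\{r|\nu-\nu_v|,\ \eps^{-1}|\nu-\nu_v|^2\big\};\tag{H1}\\
 \varphi(\nu)\ge\varphi(\nu_v)\,\nu_v\cdot\nu+r|\nu-\nu_v| .\tag{H2}
\end{gather}
Under (H1) the Wulff shape touches the facets of $P$ at their centres, and it may be smooth there if its curvature is small. Under (H2) the function $\varphi$ has a cusp at each $\nu_v$, but the values $\varphi(\nu_v)$ are free. We solve Kelvin's problem in both cases when $\eps$ is small. We first estimate a single cell and then pass to clusters.

Let $\E$ be a cluster, let $\omega>0$, and let $\rho>0$ be small. From now on the indices $i,j$ label all the cells, while sums over $i$ and counts of cells refer to one period. Every choice is made for $E_1,\dots,E_n$ and extended by periodicity.

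Let $T_i$ be the map given by Lemma \ref{maps} for $E_i$. On $\partial^*E_i$, with outer normal $\nu$, define
\[ Y=\begin{cases}\frac12(T_i-T_j)&\text{where $E_i$ meets the cell $E_j$,}\\ T_i&\text{where $E_i$ meets $E_0$,}\end{cases}\qquad \sigma=h(\nu)-Y\cdot\nu .\]
Since $P$ is convex and symmetric, we have $Y\in P$ and
\begin{equation}\label{slack}
 0\le h(\nu)-T_i\cdot\nu\le2\sigma\le K .
\end{equation}
The two sides of an interface contribute $T_i\cdot\nu_{E_i}+T_j\cdot\nu_{E_j}$ to the sum of the terms $Y\cdot\nu$. Hence, for every $\varphi$, the divergence theorem gives
\begin{equation}\label{identity}
 \sum_i\Per_\varphi(E_i)-nd=\sum_i\int_{\partial^*E_i}\big(\varphi(\nu)-Y\cdot\nu\big)+\sum_i\int_{E_i}(\di T_i-d).
\end{equation}
We measure the defect of the cluster by
\[ G_i=\int_{E_i}m(|DT_i-I|),\qquad q_i=G_i+\int_{\partial^*E_i}\sigma^2,\qquad D=b(\E)+\sum_iq_i .\]
A smooth anisotropy controls $\sigma^2$ but not $\sigma$, which is why the square appears. A cell is called \emph{good} if $\delta(E_i)\le\delta_0$. Good cells have perimeter at most $K$.

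\begin{prop}\label{onecell}
If $E_i$ is not good, then $1+\Ha(\partial^*E_i)\le Cq_i$. If $E_i$ is good, there are a point $x_i$ and a Borel set $R_i\subset\partial^*E_i$ such that, with $w_i(x)=T_i(x)-(x-x_i)$ and $\alpha_i=|E_i\Delta(x_i+P)|$,
\begin{gather}
 \alpha_i\le K\rho,\qquad |w_i|\le K\rho\ \text{ on }R_i,\label{c1}\\
 \Ha(\partial^*E_i\setminus R_i)+|E_i\setminus(x_i+2P)|+|(x_i+\tfrac12P)\setminus E_i|^{\frac{d-1}d}\le Cq_i,\label{c2}\\
 \int_{R_i}|w_i|^2+\alpha_i^2\le Cq_i .\label{c3}
\end{gather}
\end{prop}

\begin{proof}
We drop the index, except in $x_i$. For $0<\eta\le1$ we have $\sigma\le\eta+\sigma^2/\eta$ and $t\le\eta+m(t)/\eta$. By \eqref{slack},
\[ \delta(E)=\int_{\partial^*E}(h(\nu)-T\cdot\nu)+\int_E(\di T-d)\le K\eta\,(1+\delta(E))+Kq/\eta .\]
If $\delta(E)>\delta_0$, we choose $\eta$ small in terms of $\delta_0$ and obtain the first assertion. Assume now that $E$ is good, with $a=0$ in \eqref{close}.

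\emph{Step 1: the parts of $\partial^*E$ far from $\partial P$.} The set $B=\{x\in\partial^*E: T\cdot\nu<(1-\rho)h(\nu)\}$ has $\Ha(B)\le Cq$, by \eqref{slack}. Let $g$ be Lipschitz with $0\le g\le1$. We apply the divergence theorem to $gT$ and use $\di T\le K+Km(|DT-I|)$. This gives
\begin{equation}\label{trace}
 \int_{\partial^*E}g\le K\int_E(g+|\nabla g|)+Cq .
\end{equation}
Put $U(s)=|E\setminus sP|$, so that $U(1)\le\rho^{d+1}$. We combine \eqref{trace} with the Sobolev inequality for $g1_E$, where $g=\min\{k(N-s)_+,1\}$, and let $k\to\infty$. After absorbing a term $KU(s)$, we get
\[ U(s)^{\frac{d-1}d}\le-KU'(s)+Cq\qquad\text{for almost every }s>1 .\]
If $U(1+\rho)^{(d-1)/d}>2Cq$, then $-(U^{1/d})'\ge1/K$ on $(1,1+\rho)$. This forces $U(1)\ge\rho^d/K$, which is false for small $\rho$. Therefore $U(1+\rho)\le Cq$, and \eqref{trace} then gives $\Ha(\partial^*E\setminus(1+2\rho)P)\le Cq$.

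Let $R=(\partial^*E\cap(1+2\rho)P)\setminus B$, so that $\Ha(\partial^*E\setminus R)\le Cq$. On $(1+2\rho)P$ we have $|T(x)-x|\le K\rho$. Hence $x\cdot\nu\ge(1-K\rho)h(\nu)$ on $R$. In particular $R$ does not meet $A=\frac34P$, and so $\Ha(\partial^*E\cap A)\le Cq$. The relative isoperimetric inequality gives $|A\setminus E|^{(d-1)/d}\le Cq$.

\emph{Step 2: the centre.} Let each coordinate of $x_i$ be a median on $A$ of the corresponding coordinate of $x-T(x)$. Then $|x_i|\le K\rho$, and \eqref{c1} and \eqref{c2} follow from Step 1. Put $f=\min\{|w|^2,1\}$. Since $Dw=DT-I$,
\begin{equation}\label{young}
 \sqrt f\,|Dw|\le\eta f+m(|DT-I|)/\eta\qquad(0<\eta\le1).
\end{equation}
For each coordinate $w^k$ of $w$, both functions $(w^k)_\pm^2\,1_E$ vanish on at least half of $A$. The Poincar\'e inequality in $BV$, applied to these functions, yields
\[ \int_{E\cap A}f\le K\int_{E\cap A}\sqrt f\,|Dw|+K\Ha(\partial^*E\cap A).\]
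By \eqref{young}, $\int_{E\cap A}f\le Cq$.

\emph{Step 3: the trace of $w$.} The bounded field $Z=xe^{-2dN}$ has divergence $d(1-2N)e^{-2dN}$. This is negative outside $A$, and at most $-1/K$ on $2P\setminus A$. Steps 1 and 2 therefore give
\[ \int_Ef\di Z\le Cq-\frac1K\int_Ef .\]
We also have $|\nabla f\cdot Z|\le K\sqrt f\,|Dw|$. Using \eqref{young} and the divergence theorem, we obtain $\int_{\partial^*E}fZ\cdot\nu\le Cq$. Since $Z\cdot\nu\ge1/K$ on $R$, it follows that $\int_R|w|^2\le Cq$.

\emph{Step 4: the asymmetry.} Move the origin to $x_i$. Then $(N-1)_+\le K|w|$, because $T$ takes its values in $P$. The field $\min\{(N-1)_+,1\}\,x/N$ has nonnegative divergence, which is at least $1$ on $2P\setminus P$. Hence
\[ \alpha=2|E\setminus P|\le K\int_R|w|+Cq\le C(\sqrt q+q).\]
As $\alpha\le2$, this gives $\alpha^2\le Cq$.
\end{proof}

Next we show that most cells are surrounded as in the lattice tiling, and that $Y$ is close to a facet centre.

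\begin{prop}\label{neigh}
Let $\tau>0$ be small, and let $\rho$ be small in terms of $\tau$. There is a $\Gamma$-invariant class of good cells, called complete, with the following properties.
\begin{itemize}
\item[(i)] For each complete $E_i$ and each $v\in V$ there is exactly one good cell $E_{i+v}$ such that $e_{i,v}=x_{i+v}-x_i-v$ satisfies $|e_{i,v}|\le\tau$.
\item[(ii)] On $\Sigma_{i,v}=R_i\cap R_{i+v}\subset\partial^*E_i$ we have $|Y-v/2|\le\tau$ and $|\nu-\nu_v|\le K\sigma$.
\item[(iii)] At most $CD$ cells are not complete. For these we set $\Sigma_{i,v}=\emptyset$ and $e_{i,v}=0$. Then
\begin{gather}
 \sum_i\Ha\Big(\partial^*E_i\setminus\bigcup_v\Sigma_{i,v}\Big)+\sum_i\alpha_P(E_i)^2\le CD,\label{n1}\\
 \sum_{i,v}\Big(|e_{i,v}|^2+\int_{\Sigma_{i,v}}|Y-v/2|^2\Big)\le CD .\label{n2}
\end{gather}
\end{itemize}
\end{prop}

\begin{proof}
Call a point \emph{regular} if it lies in $R_i\cap R_j$ for two distinct good cells. Let $\mathcal I$ be the set of the remaining points of $\bigcup_i\partial^*E_i$. By Proposition \ref{onecell}, its area in one period is at most $CD$. For a good cell put
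\[ p_i=q_i+\Ha(\mathcal I\cap(x_i+2P)).\]
Since $R_i\subset x_i+2P$, we have $\Ha(\mathcal I\cap\partial^*E_i)\le Cp_i$. Distinct good cells satisfy
\[ |(x_i+P)\cap(x_j+P)|\le\alpha_i+\alpha_j\le K\rho .\]
Thus their centres are uniformly separated, and $\sum_ip_i\le CD$. We declare a good cell complete if $p_i\le\rho$. The number and the total perimeter of the other cells are then at most $CD$.

Let $E_i$ be complete, and let $H$ be the union of the good cells with centres in $x_i+4P$. Each regular point of $x_i+2P$ is a point of density one for $H$. So the perimeter of $H$ inside $x_i+2P$ is at most $p_i\le\rho$. The relative isoperimetric inequality gives $|(x_i+2P)\setminus H|\le K\rho$. For small $\rho$, Lemma \ref{rigid}(ii) applies to the points $x_j-x_i$ and proves (i). If $R_i\cap R_j\ne\emptyset$, then $\dist(x_i+P,x_j+P)\le K\rho$ by \eqref{c1}. So the same lemma shows that the sets $\Sigma_{i,v}$ partition the regular points of $\partial^*E_i$. This and Proposition \ref{onecell} prove \eqref{n1}.

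Let $j=i+v$. On $\Sigma_{i,v}$ we have
\begin{equation}\label{jump}
 2Y-v=w_i-w_j+e_{i,v},
\end{equation}
so (ii) follows from \eqref{c1} and \eqref{halfball}. Moreover, for $x\in\Sigma_{i,v}$ the point $x-x_i$ is within $2\tau$ of both $P$ and $v+P$. For small $\tau$ it thus lies in any prescribed neighbourhood of $F_v$, and \eqref{zv} applies. Fix a smooth function $g$, and apply the divergence theorem to $gz_v$ on $E_i-x_i$ and on $P$. By (ii),
\begin{equation}\label{test}
 \int_{\Sigma_{i,v}}g(x-x_i)-\int_{F_v}g=\int(1_{E_i-x_i}-1_P)\di(gz_v)+O\Big(p_i+\int_{\partial^*E_i}\sigma\Big).
\end{equation}
The right-hand side is $O(\sqrt{p_i})$, by \eqref{c3} and the Cauchy--Schwarz inequality. Taking for $g$ the constant $1$ and the coordinates, we get
\[ \Ha(\Sigma_{i,v})=|F_v|+O(\sqrt{p_i}),\qquad \int_{\Sigma_{i,v}}(x-x_i)=\tfrac12|F_v|\,v+O(\sqrt{p_i}).\]
If $E_j$ is complete, then $\Sigma_{j,-v}=\Sigma_{i,v}$. Subtracting the second formula for $(j,-v)$ from the one for $(i,v)$, we find $|e_{i,v}|^2\le C(p_i+p_j)$. If $E_j$ is not complete, the same bound holds because $p_j>\rho$. The map $i\mapsto i+v$ is injective, so \eqref{n2} follows from \eqref{jump} and \eqref{c3}.
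\end{proof}

We now fix a small $\tau\le r/2$, and then $\rho$. The first main result follows.

\begin{thm}\label{smooth}
For every primitive lattice $\Lambda$ and every $r>0$ there is $\eps>0$ such that the Voronoi cell $P$ is optimal for each anisotropy which satisfies {\rm(H0)} and {\rm(H1)}.
\end{thm}

\begin{proof}
On $\Sigma_{i,v}$ write $y=Y-v/2$, $s=|\nu-\nu_v|$ and $\ell=-y\cdot\nu_v$. Then $0\le\ell\le\tau$, and
\begin{equation}\label{split}
 Y\cdot\nu=\tfrac12v\cdot\nu-\ell+y\cdot(\nu-\nu_v),\qquad \sigma\le Ks+\ell .
\end{equation}
The product $|y|s$ is at most $rs/2$, and also at most $s^2/(2\eps)+\eps|y|^2/2$. For $\eps\le1$, condition (H1) therefore gives
\[ \varphi(\nu)-Y\cdot\nu\ge\tfrac12\min\{rs,s^2/\eps\}+\ell-\eps|y|^2\ge c\sigma^2-\eps|y|^2 .\]
On the rest of $\partial^*E_i$, (H0) gives $\varphi(\nu)-Y\cdot\nu\ge\sigma-\eps\ge c\sigma^2-\eps$. We insert these bounds in \eqref{identity} and use \eqref{gromov}, \eqref{n1} and \eqref{n2}. The set $E_0$ contributes at least $c\,b(\E)$ to the energy, so
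\[ \F_\varphi(\E)\ge nd+(c-C\eps)D-n\omega .\]
Choose $\eps\le c/(2C)$. By \eqref{n1}, $D\ge c\,(b(\E)+\sum_i\alpha_P(E_i)^2)$, and this lower bound does not depend on $\omega$. Since $\Per_\varphi(P)=d$, letting $\omega\to0$ proves \eqref{main}.
\end{proof}

Under (H2) the energy depends to first order on the areas of the faces, so we need to know these more precisely. We begin again with one cell. The next lemma is a variant of the stability theorem of Figalli and Zhang \cite{fz}, and its proof uses their slicing argument. Identity \eqref{radial} is the one behind the oscillation index of \cite{fj,neumayer}.

\begin{lem}\label{flat}
Let $E=E_i-x_i$, where $E_i$ is good. Let $C_v$ be the cone over $F_v$, and put $t_{i,v}=(|E\cap C_v|-|P\cap C_v|)/|F_v|$. Then $|t_{i,v}|\le K\alpha_i$ and $\sum_v|F_v|t_{i,v}=0$. For every $f\in W^{1,\infty}(\R^d)$,
\[ \Big|\int(1_E-1_P)f-\sum_vt_{i,v}\int_{F_v}f\Big|\le C\|f\|_{W^{1,\infty}}\big(\delta(E_i)+q_i\big).\]
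\end{lem}

\begin{proof}
Only the last assertion needs proof. We first claim that
\begin{equation}\label{bulk}
 \beta:=\int_{E\Delta P}|1-1/N|\le Cq_i .
\end{equation}
The regions $\{N>2\}$ and $\{N<\frac12\}$ are handled by \eqref{c2}, because $\int_X1/N\le K|X|^{(d-1)/d}$ for every measurable set $X$. Let $k$ be a Lipschitz function with compact support in $(0,\infty)$, equal to $(s-1)^2$ on $[\frac12,2]$. The field $Z=xN^{-d}k(N)$ vanishes on $\partial P$ and has divergence $N^{1-d}k'(N)$. Using \eqref{c2} again, we get
\[ \frac1K\int_{(E\Delta P)\cap\{1/2\le N\le2\}}|N-1|\le\int_{\partial^*E}Z\cdot\nu+Cq_i .\]
By \eqref{slack}, $1-K\sigma\le N(T_i)\le1$ on $\partial^*E_i$. Hence $|N(x-x_i)-1|\le K(|w_i|+\sigma)$ there. As $|Z|\le K\min\{(N-1)^2,1\}$, estimates \eqref{c2} and \eqref{c3} bound the boundary integral by $Cq_i$. This proves \eqref{bulk}.

The field $\xi=x/N$ has divergence $(d-1)/N$. Since $|E|=|P|$,
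\begin{equation}\label{radial}
 \int_{\partial^*E}\big(h(\nu)-\xi\cdot\nu\big)=\delta(E)+(d-1)\beta .
\end{equation}
In $C_v$ we have $\xi\in F_v$. The integrand is therefore at least $\dist(\xi,\partial F_v)|\nu'|$, where $\nu'$ is the component of $\nu$ parallel to $F_v$. Let $A_s=\{\xi\in F_v:s\xi\in E\}$. Slicing by hyperplanes \cite[Theorems 18.8 and 18.11]{maggi} gives
\begin{equation}\label{slices}
 \int_{1/2}^2\int_{F_v}\dist(\xi,\partial F_v)\,d|D1_{A_s}|\,ds\le K(\delta(E)+\beta).
\end{equation}

For $g\in BV(F_v)$ there is a constant $a$ such that
\begin{equation}\label{weighted}
 \int_{F_v}|g-a|\le K\int_{F_v}\dist(\cdot,\partial F_v)\,d|Dg| .
\end{equation}
To see this, put the origin at the centre of $F_v$ and let $N'$ be the gauge of $F_v$. On $F'=(1-\frac1{2d})F_v$ the usual Poincar\'e inequality applies. The field $(1-N'(\xi))\xi$ is bounded by $K\dist(\xi,\partial F_v)$ and has divergence at most $-\frac12$ outside $F'$. Integrating its divergence against $|g-a|$ controls the rest.

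Finally, let $\|f\|_{W^{1,\infty}}\le1$, and let $f_v$ be the mean of $f$ over $F_v$. In $\int_{C_v}(1_E-1_P)(f-f_v)$ we may replace $f(x)$ by $f(x/N)$ and restrict to $\frac12\le N\le2$, with an error $O(\beta)$. What remains equals
\[ \frac{|v|}2\int_{1/2}^2s^{d-1}\int_{F_v}(1_{A_s}-a_s)(f-f_v)\,d\xi\,ds \]
for any constants $a_s$. By \eqref{slices} and \eqref{weighted} it is $O(\delta(E)+\beta)$. We conclude by summing over $v$.
\end{proof}

For a symmetric matrix $S$ near $I$ we define
\[ Q_S=\{x: x\cdot v\le\tfrac12v\cdot Sv\ \text{ for all }v\in V\}.\]
By (P4), $Q_S$ is the image under $S^{1/2}$ of the Voronoi cell of $S^{1/2}\Lambda$. It has volume $\det S$ and tiles space by the lattice $S\Lambda$. Its facets $F_v(S)$ have the same normals as those of $P$. A family of numbers $\psi_v=\psi_{-v}$ is called \emph{balanced} if $S\mapsto\sum_v\psi_v|F_v(S)|$ is stationary at $S=I$ on $\{\det S=1\}$. We put
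\[ D_1=b(\E)+\sum_i\Big(\delta(E_i)+G_i+\int_{\partial^*E_i}\sigma\Big),\]
and note that $D\le KD_1$.

\begin{prop}\label{areas}
If $(\psi_v)$ is balanced, then
\[ \Big|\sum_{i,v}\psi_v\big(\Ha(\Sigma_{i,v})-|F_v|\big)\Big|\le C\max_v|\psi_v|\,D_1 .\]
\end{prop}

\begin{proof}
Assume that $\max|\psi_v|\le1$, and let $z=\sum_v\psi_vz_v$. Let $\bar t_v$ and $\bar e_v$ be the sums of $t_{i,v}$ and $e_{i,v}$ over the complete cells. For $t\in\R^V$ set
\[ L(t)=\sum_vt_v\int_{F_v}\di z,\qquad M(t)=\sum_vt_v|F_v| .\]
By \eqref{test} with $g=1$ and Lemma \ref{flat}, the sum in the statement is $L(\bar t)+O(D_1)$. Also $M(\bar t)=0$.

\emph{Step 1: adjacent cells match.} Suppose that $E_i$ and $E_j=E_{i+v}$ are complete. Put the origin at $x_i$ and write $e=e_{i,v}$. Fix a small ball $B$ centred at $v/2$, with closure in the interior of $P\cup(v+P)$. Fix $\chi\in C_c^\infty(B)$ with $\int_{F_v}\chi=1$. The regular points of $\partial^*E_i$ and $\partial^*E_j$ in $B$ all belong to $\Sigma_{i,v}$. So the perimeter of $E_i\cup E_j$ in $B$ is at most $p_i$, and $|B\setminus(E_i\cup E_j)|\le Kp_i$. Up to errors $O(p_i+p_j+\delta(E_i)+\delta(E_j)+|e|^2)$, Lemma \ref{flat} gives
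\[ \int_{E_i}\chi=\int_P\chi+t_{i,v},\qquad \int_{E_j}\chi=\int_{v+e+P}\chi+t_{j,-v}=\int_{v+P}\chi-e\cdot\nu_v+t_{j,-v}.\]
Adding, we find $t_{i,v}+t_{j,-v}=e\cdot\nu_v$ up to the same error. The map $i\mapsto i+v$ is injective on $\Gamma$-orbits, and only $O(D)$ cells are not complete. Hence
\begin{equation}\label{match}
 \bar t_v+\bar t_{-v}=\bar e_v\cdot\nu_v+O(D_1).
\end{equation}

\emph{Step 2: the mean displacement is linear.} If $E_i$ and $E_{i+v}$ are complete, then $e_{i+v,-v}=-e_{i,v}$. If also $w,v+w\in V$, then $(i+v)+w=i+(v+w)$, because the centres are separated. In that case $e_{i,v+w}=e_{i,v}+e_{i+v,w}$. Summing over $i$, we get
\[ \bar e_{-v}=-\bar e_v+O(D),\qquad \bar e_{v+w}=\bar e_v+\bar e_w+O(D)\quad\text{if }v,w,v+w\in V .\]
So $\bar e$ is within $O(D)$ of an exact solution $e^0$ of this fixed finite linear system. Such a solution is a translation invariant cocycle on the Delaunay triangulation. Since $\R^d$ is simply connected, $e^0_v=g(\lambda+v)-g(\lambda)$ for a function $g:\Lambda\to\R^d$ with $g(0)=0$ and all $\lambda\in\Lambda$. Then $g$ is additive, so it extends to a linear map. Let $A$ be the symmetric part of this map, and put $t^A_v=\frac12\nu_v\cdot Av$. By \eqref{match},
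\begin{equation}\label{mean}
 \tfrac12(\bar t_v+\bar t_{-v})=t^A_v+O(D_1).
\end{equation}

\emph{Step 3: conclusion.} For small $t$ consider $P_t=\{x:x\cdot\nu_v\le\frac12|v|+t_v\text{ for all }v\}$. By \eqref{zv}, the sum of its facet areas weighted by $\psi_v$ is $\int_{P_t}\di z$. Thus $L$ and $M$ are the differentials at $t=0$ of this weighted area and of the volume. Both are invariant under $t_v\leftrightarrow t_{-v}$, which turns $P_t$ into $-P_t$.

For small $s$ we have $P_{st^A}=Q_{I+sA}$. Hence $M(t^A)=\tr A$. Since $\psi$ is balanced, $L(t^A)=L(t^I)\tr A/d$. Applying $M$ to \eqref{mean} gives $\tr A=O(D_1)$. Applying $L$ then gives $L(\bar t)=O(D_1)$.
\end{proof}

We can now prove the second main result.

\begin{thm}\label{cusp}
For every primitive lattice $\Lambda$ and every $r>0$ there is $\eps>0$ with the following property. If an anisotropy $\varphi$ satisfies {\rm(H0)} and {\rm(H2)}, then $Q_S$ is optimal for $\varphi$, for some symmetric $S$ close to $I$ with $\det S=1$. If $\Lambda$ and $\varphi$ are invariant under a group of orthogonal maps which acts irreducibly on $\R^d$, then $P$ itself is optimal.
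\end{thm}

\begin{proof}
Put $\psi_v=\varphi(\nu_v)-\frac12|v|$, so that $|\psi_v|\le\eps$. Suppose first that $(\psi_v)$ is balanced, and let $\eps\le r/4$. On $\Sigma_{i,v}$, (H2) and \eqref{split} give
\[ \varphi(\nu)-Y\cdot\nu\ge\psi_v+(r-\eps-\tau)s+\ell\ge\psi_v+c\sigma .\]
On the rest of $\partial^*E_i$ the left-hand side is at least $\sigma-\eps$. Let
\[ X=\sum_i\int_{\partial^*E_i}\sigma,\qquad X'=n\omega+\sum_i\int_{E_i}(\di T_i-d).\]
By \eqref{gromov}, $X'\ge\sum_iG_i/K\ge0$. By \eqref{identity} with $h$ in place of $\varphi$, $\sum_i\delta(E_i)\le X+X'$. Hence $D_1\le K(b(\E)+X+X')$. Now \eqref{identity}, \eqref{n1} and Proposition \ref{areas} yield
\begin{align*}
 \F_\varphi(\E)&\ge nd+\sum_{i,v}\psi_v\Ha(\Sigma_{i,v})+c\,(b(\E)+X+X')-C\eps D-n\omega\\
 &\ge n\Per_\varphi(P)+(c-C\eps)D_1-n\omega .
\end{align*}
As in Theorem \ref{smooth}, it follows that $P$ is optimal when $\eps$ is small. The threshold for $\eps$ is uniform over the lattices near $\Lambda$.

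The numbers $\frac12|v|$ are balanced by Theorem \ref{wulff}. So $(\psi_v)$ is balanced exactly when $S\mapsto\Per_\varphi(Q_S)$ is stationary at $I$ on $\{\det S=1\}$. Under the symmetry assumption, the gradient of this function at $I$ is a symmetric matrix which commutes with the group. It is therefore scalar, and the last assertion is proved.

In general, let $\mathcal U$ be a small compact neighbourhood of $I$ among the symmetric matrices of determinant one. By Theorem \ref{wulff}, $\Per_h(Q_S)\ge d$ on $\mathcal U$, with equality only if $Q_S=P$. In that case $v\cdot Sv=|v|^2$ for all the edges $v$ of a Delaunay simplex, so $S=I$. Now let $S$ minimize $\Per_\varphi(Q_S)$ on $\mathcal U$. By (H0), $S\to I$ as $\eps\to0$, uniformly in $\varphi$. In particular $S$ is an interior minimum.

We change variables by $x=S^{1/2}x'$. This turns $Q_S$ into the Voronoi cell of $\Lambda'=S^{1/2}\Lambda$, and $\varphi$ into $\varphi'=\varphi\circ S^{-1/2}$. It turns each $Q_{\tilde S}$ into the polytope associated with $\Lambda'$ and the matrix $S^{-1/2}\tilde SS^{-1/2}$. By minimality, the pair $(\Lambda',\varphi')$ is in the balanced case.

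This pair satisfies (H0) with a constant which tends to zero with $\eps$. It also satisfies (H2) with $r/2$. Indeed, let $\nu_v'=S^{1/2}v/|S^{1/2}v|$. The linear functions $\nu\mapsto\varphi(\nu_v)\nu_v\cdot S^{-1/2}\nu$ and $\nu\mapsto\varphi'(\nu'_v)\nu'_v\cdot\nu$ agree at $\nu'_v$, so they differ by $o(1)|\nu-\nu_v'|$. Moreover, $S^{-1/2}$ changes lengths, and distances between directions, by factors $1+o(1)$. The balanced case therefore applies, and changing variables back shows that $Q_S$ is optimal for $\varphi$.
\end{proof}

\section{Examples and Applications}

\subsection{Smooth anisotropies}

A norm is smooth and uniformly elliptic when its Wulff shape has a smooth boundary with positive principal curvatures.

\begin{cor}
The Voronoi cell of every primitive lattice is optimal for some smooth, uniformly elliptic norm which has all the symmetries of the lattice. The Archimedean truncated octahedron is optimal for the norm with Wulff shape \eqref{poly}, for all large even $p$.
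\end{cor}

\begin{proof}
Let $\ell_v(x)=2x\cdot v/|v|^2$, and fix a small $r_1>0$ depending only on $\Lambda$. Let $\Phi$ be smooth, even and convex, and let $\varphi$ be the support function of $W=\{\Phi\le1\}$. Suppose that, for a small $\eta>0$, we have $(1-\eta)P\subset W$ and, for each $v\in V$,
\[ \Phi(v/2)=1,\qquad \Phi=a_v\,g(\ell_v)+H_v\quad\text{on }B_{2r_1}(v/2).\]
Here we require that $a_v\ge\frac12$, that $g$ is smooth, nonnegative and convex with $g(0)=0$ and $g(1)=1$, that $\nabla H_v(v/2)\in[0,\infty)v$, and that $D^2H_v\le\eta I$. We claim that (H0) and (H1) hold with $r=r_1/4$ and $\eps=K\eta$.

The outer normal of $W$ at $v/2$ is $\nu_v$. Thus $W\subset P$ and $\varphi(\nu_v)=\frac12|v|$, and (H0) follows. Let $|y|\le r_1$ with $y\cdot v\le0$. Put $t=4\eta|y|^2$ and $x=(1-t)v/2+y$. Then $|x-v/2|\le2|y|$ and $0\le\ell_v(x)\le1-t$, so
\[ \Phi(x)\le1-a_vt+2\eta|y|^2\le1 .\]
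Hence $\varphi(\nu)\ge\frac12v\cdot\nu+y\cdot\nu-2\eta|v||y|^2$ for unit $\nu$. Write $s=|\nu-\nu_v|$, and take $y$ in the direction of $\nu-\nu_v$, with length $\min\{r_1,s/(8\eta|v|)\}$. We get $\varphi(\nu)\ge\frac12v\cdot\nu+|y|s/4$, which is (H1).

For a general lattice, choose $g$ vanishing on $(-\infty,1-\eta]$, and take
\[ \Phi(x)=\sum_{v\in V}\big(1-\tfrac18\eta|v|^2\big)\,g(\ell_v(x))+\tfrac12\eta|x|^2 .\]
All the requirements hold for small $\eta$, and $D^2\Phi$ is positive definite.

For the truncated octahedron, dilate $P$ to $\{|x_k|\le1,\ |x_1\pm x_2\pm x_3|\le\frac32\}$, and let $\Phi$ be the left-hand side of \eqref{poly}. Then $a,a'\to1$ as $p\to\infty$, and $8^{-1/p}P\subset W$ for large $p$. Take $g(t)=t^p$, and let $H_v$ be the sum of the six terms which do not correspond to $\pm v$. Near $v/2$ its second derivatives tend to zero exponentially in $p$. By symmetry and homogeneity, $\nabla H_v(v/2)$ is a positive multiple of $v$. By (P3), any four of the seven linear forms in \eqref{poly} span the dual of $\R^3$. At each $x\ne0$ at least four of them are therefore nonzero, and $D^2\Phi(x)$ is positive definite.

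In both cases Theorem \ref{smooth} applies once $\eta$ is small.
\end{proof}

In these examples $|W|<|P|$, so the optimal value is strictly larger than the bound given by the Wulff inequality.

\subsection{Anisotropies with favoured directions}

Let $\varphi=h+\psi$, where $\psi$ is even and $1$-homogeneous with Lipschitz constant $\lambda$. On the unit sphere $|\psi|\le\lambda$ and $|\psi(\nu)-\psi(\nu_v)\nu_v\cdot\nu|\le2\lambda|\nu-\nu_v|$. By \eqref{halfball} with $Y=v/2$, condition (H2) holds with $r=r_0/4$ when $\lambda$ is small. Theorem \ref{cusp} thus covers a full neighbourhood of $h$ in the Lipschitz topology. This includes the norms $h+t|\cdot|$ and the non-convex anisotropies $h-t|\cdot|$ for small $t>0$.

Two examples show why the hypotheses are needed. First, (H0) alone is not enough. Let $\varphi$ be the support function of the convex hull of $(1-\eta)P$ and the points $v/2$. Then $\varphi(\nu)=\frac12v\cdot\nu$ near $\nu_v$, so $\Per_\varphi(Q_S)=\Per_h(Q_S)\ge d$ when $\det S=1$. But a small rotation $R\neq I$ gives
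\[ \Per_\varphi(RP)=\tfrac12\sum_v|F_v|\,v\cdot R\nu_v=\tr R<d .\]

Secondly, Theorem \ref{cusp} fails for $\mathbb Z^d$, which is not primitive. Take $\varphi=|\cdot|_1+t|\cdot|$ with any $t>0$. The unit cube is the best box of volume one. Now cut two opposite corners off the unit square, with legs of length $s$, and rescale to area one. The resulting hexagon tiles the plane and has perimeter
\[ \frac{4(1+t)-2(2-\sqrt2)\,ts}{\sqrt{1-s^2}}<4(1+t)\]
for small $s>0$. Its product with $[0,1]^{d-2}$ is therefore a better tile than the cube.

\subsection{Non-periodic partitions and bounded domains}

Because \eqref{main} allows empty space, it also applies to non-periodic partitions, and to partitions of a fixed domain such as those considered in \cite{bogosel}.

\begin{cor}\label{domains}
Let $Q$ be optimal for $\varphi$.
\begin{itemize}
\item[(i)] If $(E_i)$ is a partition of $\R^d$ into sets of volume one and diameter at most $\ell$, then for all $R>\ell$
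\[ \sum_i\Per_\varphi(E_i;B_R)\ge|B_{R-\ell}|\Per_\varphi(Q).\]
\item[(ii)] Let $\Omega$ be a bounded Lipschitz domain of volume one. Let $m_n$ be the infimum of $\sum_i\Per_\varphi(E_i;\Omega)$ over the partitions of $\Omega$ into $n$ sets of equal volume. Then
\[ m_n=n^{1/d}\Per_\varphi(Q)+O(1).\]
Every such partition with energy at most $m_n+1$ satisfies $\frac1n\sum_i\alpha_Q(n^{1/d}E_i)^2=O(n^{-1/d})$.
\end{itemize}
\end{cor}

\begin{proof}
(i) We may assume that the left-hand side is finite. The cells which meet $B_{R-\ell}$ form a cluster with $\Gamma=\{0\}$ and at least $|B_{R-\ell}|$ cells. Its energy is at most the left-hand side, so \eqref{main} applies.

(ii) Dilate by $\lambda=n^{1/d}$. The boundary of $\lambda\Omega$ has area $O(\lambda^{d-1})$, so \eqref{main} bounds the dilated energy from below by
\[ n\Per_\varphi(Q)+c\sum_i\alpha_Q(\lambda E_i)^2-O(\lambda^{d-1}).\]
For the upper bound, keep the tiles of the lattice tiling which lie in $\lambda\Omega$. The other tiles cut the rest of $\lambda\Omega$ into $O(\lambda^{d-1})$ pieces of bounded diameter, with total perimeter $O(\lambda^{d-1})$ and integer total volume. Go through these pieces in any order, and make a cut by a hyperplane each time a unit of volume is completed. This gives a partition with energy $n\Per_\varphi(Q)+O(\lambda^{d-1})$. Both assertions follow on dividing by $\lambda^{d-1}$.
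\end{proof}

\end{document}
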